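\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\CM}{\mathtt{CM}}
\newcommand{\nil}{\mathtt{0}}
\newcommand{\kn}{\mathbin{\mathsf{k}}}
\newcommand{\pre}{\sqsubseteq}
\newcommand{\ext}{\sqsupseteq}
\newcommand{\LP}{\mathrm{LPIiP}}
\newcommand{\AG}{\mathsf{AG}}
\newcommand{\EX}{\mathsf{EX}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Once}{\mathsf{Once}}
\newcommand{\Past}{\mathsf{Past}}
\newcommand{\nm}[1]{\mathit{#1}}

\begin{document}
\title{Logic of Partially Observed\\ Intuitionistic Interactive Proofs\\
(Formal Theory of Imperfect Knowledge Transfer)}
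\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kramer's Logic of Intuitionistic interactive Proofs (LIiP) addresses all its proofs to the communication medium, which sees every input. Its concrete semantics on \emph{input histories} also makes sense for a reviewer who sees the inputs of only some agents, her \emph{view}. We determine for which assignments of views to finitely many agents the resulting multi-agent logic of input histories is decidable, when messages are built by pairing from agent names and infinitely many atomic data. Validity is $\Pi^1_1$-complete if two views overlap without either containing the other, or if two disjoint views lie inside a view that is not total. In every other case it is decidable. So any number of agents who see only their own inputs can be made reviewers alongside the medium without loss of decidability. But one further reviewer who sees two of them, and yet not everything, rules out every recursive axiomatisation.
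\end{abstract}

\section{Introduction}
\paragraph{Subject matter}
We study intuitionistic modal logics of interactive proofs whose reviewers observe only part of a network. Our starting point is LIiP \cite{Kra13}, the intuitionistic counterpart of the classical logic LiP \cite{Kra12}. The concrete states of LIiP are input histories, that is, finite sequences of events ``agent $a$ receives message $M$.'' Its formula $M\pm_{\CM}\phi$ says that $\phi$ holds in every continuation of the current history in which the communication medium $\CM$ knows $M$.

\paragraph{Goal}
We ask \emph{who else can be made a reviewer before the logic becomes undecidable,} and we answer this for every finite network. Throughout, validity means truth in all models on input histories, and pairing is the only message constructor. The decidability result in \cite{Kra13} concerns an abstract class of models with the single reviewer $\CM$, and we do not use it.

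\subsection{Motivation}
\subsubsection{Partial views}
Kramer defines a state projection, a state pre-order and a knowledge base for every agent, but assembles them into an accessibility relation only for $\CM$. His reason is that only $\CM$ attains perfect, and thus disjunctive, knowledge (cf.\ Proposition~\ref{prop:perfect}). Still, the same construction gives a legitimate intuitionistic modality for every agent, and proofs are usually addressed to ordinary agents. Between these and $\CM$ lie the partial adversaries, who tap some lines but not all. Table~\ref{tab:networks} shows that their effect on the logic is not monotonic in what they see.

\begin{table}[ht]
\centering
\caption{Some networks ($\CM$ always sees everything)}\label{tab:networks}
\smallskip
\begin{tabular}{|l|l|}
\hline
\textbf{who sees whose inputs} & \textbf{validity}\\
\hline
each agent other than $\CM$ sees only her own, as in \cite{Kra13} & decidable\\
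as in the first row, but $a$ and $b$ also see those of $\CM$ & $\Pi^1_1$-complete\\
as in the first row, but $c$ also sees those of $a$ & decidable\\
as in the first row, but $c$ also sees those of $a$ and $b$ & $\Pi^1_1$-complete\\
as in the first row, but $c$ sees everybody's & decidable\\
\hline
\end{tabular}
\end{table}

\subsubsection{Information hierarchies}
In classical settings, decidability under imperfect information usually rests on a hierarchy. Synchronous distributed synthesis is decidable exactly for the architectures without an information fork, which is roughly a pair of incomparably informed processes \cite{FS05}. When knowledge operators may refer to the object being synthesised, even a hierarchy does not suffice \cite{vdMW05}, and the decidable instances of Maubert and Murano \cite{MM18} exclude such references.

These criteria do not settle our question. Kramer's ordinary agents are incomparably informed, and their modalities refer to the very valuation over which validity quantifies. On the other hand, intuitionistic facts are persistent, and our language has no next-step operator and no fixed points.

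\subsection{Contribution}\label{sec:contribution}
We prove a dichotomy for all finite networks (Theorem~\ref{thm:main}). It has three parts.
\begin{enumerate}
\item If the non-total views form \emph{pairwise disjoint chains,} then validity is decidable (Proposition~\ref{prop:dec}). Persistence lets us separate the chains from one another, although implication refers to the global interleaving of their events.
\item If two views \emph{cross,} then validity is $\Pi^1_1$-complete (Proposition~\ref{prop:cross}).
\item If two disjoint views lie inside a \emph{non-total} view, then validity is $\Pi^1_1$-complete (Proposition~\ref{prop:super}). Here the inputs that a reviewer misses can be used to simulate a previous-step operator on the inputs that she sees (Lemma~\ref{lem:delay}).
\end{enumerate}

\subsection{Roadmap}
Sections~\ref{sec:syn} and~\ref{sec:sem} introduce the Logic of Partially observed Intuitionistic interactive Proofs (LPIiP). Section~\ref{sec:alg} states the dichotomy, gives the decision procedure and proves the delay lemma. The two hardness reductions are in Appendix~\ref{app}.

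\section{LPIiP}
\subsection{Syntactically}\label{sec:syn}
\begin{definition}[The language of LPIiP]
Let
\begin{itemize}
\item $\A$ designate a finite set of \emph{agent names} with $\CM\in\A$;
\item $\mathcal{M}\ni M::=a\mid B\mid(M,M)$ designate the \emph{messages,} where $a\in\A$ and $B$ ranges over a countably infinite set of atomic \emph{data} (names and data together are the \emph{atoms});
\item $\phi::=P\mid a\kn M\mid\bot\mid\phi\land\phi\mid\phi\lor\phi\mid\phi\to\phi\mid M\pm_a\phi$ designate the \emph{formulas,} where $P$ ranges over countably many variables.
\end{itemize}
\end{definition}
\noindent
We abbreviate $\neg\phi:=\phi\to\bot$ and $\top:=\neg\bot$. The essential change to the language of LIiP is that the subscript of $\pm$ need not be $\CM$.

\subsection{Semantically}\label{sec:sem}
\begin{definition}[Histories and networks]
For $C\subseteq\A$, let
\begin{itemize}
\item $\Sigma_C:=C\times\mathcal{M}$ designate the input \emph{events} of the agents in $C$;
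\item $\St_C:=\Sigma_C^*$, and $\St:=\St_\A$ designate the set of \emph{histories,} with empty history $\nil$ and prefix order $\pre$;
\item $\pi_C:\St\to\St_C$ designate the projection that erases the events outside $\Sigma_C$.
\end{itemize}
A \emph{network} is a map $v:\A\to2^\A$ with $a\in v(a)$ for all $a$ and $v(\CM)=\A$. The sets $v(a)$ are its \emph{views.} A view is \emph{proper} :iff it differs from $\A$.
\end{definition}

\begin{definition}[Truth and validity]\label{def:truth}
A \emph{model} assigns to each variable a $\pre$-upward-closed set of histories, at which it is true. The clauses for $\bot,\land,\lor$ are classical, and
\[
\begin{array}{lcl}
s\models a\kn M&\text{:iff}&\text{each atom of $M$ is $a$ or occurs in a message in $\pi_{v(a)}s$,}\\
s\models\phi\to\psi&\text{:iff}&\text{$s'\models\psi$ whenever $s\pre s'$ and $s'\models\phi$,}\\
s\models M\pm_a\phi&\text{:iff}&\text{$s'\models\phi$ whenever $\pi_{v(a)}s\pre\pi_{v(a)}s'$ and $s'\models a\kn M$.}
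\end{array}
\]
$\LP(v)$ is the set of \emph{valid} formulas, those true at all histories in all models.
\end{definition}
\noindent
\emph{Kramer's network} has $v(a)=\{a\}$ for $a\neq\CM$. For this network, the clauses for $\kn$ and $\pm_\CM$ are those of \cite[Section~2.2.1]{Kra13}.

For any $C\subseteq\A$, write $s\models\Box_C\phi$ :iff $s'\models\phi$ whenever $\pi_Cs\pre\pi_Cs'$. Thus $\Box_{v(a)}\phi$ is the formula $a\pm_a\phi$. A \emph{merge} of $x\in\St_C$ and $y\in\St_D$ is a history $s$ with $\pi_Cs=x$ and $\pi_Ds=y$.

\begin{fact}\label{fact}\
\begin{enumerate}
\item Truth is persistent: if $s\models\phi$ and $s\pre s'$ then $s'\models\phi$.
\item $M\pm_a\phi$ is equivalent to $\Box_{v(a)}(a\kn M\to\phi)$, and $\Box_\A\phi$ to $\phi$.
\item $s\models\Box_C\phi$ iff $s'\models\phi$ for all $s'$ with $\pi_Cs'=\pi_Cs$.
\item Let $x\in\St_C$ and $y\in\St_D$ satisfy $\pi_{C\cap D}x=\pi_{C\cap D}y$. Then every $s$ with $\pi_Cs\pre x$ and $\pi_Ds\pre y$ extends to a merge of $x$ and $y$.
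\item $\Box_C\Box_D\phi$ is equivalent to $\Box_{C\cap D}\phi$.
\end{enumerate}
\end{fact}
\begin{proof}
Items 1 and 2 are immediate. For 3, if $\pi_Cs\pre\pi_Cs'$ then some prefix of $s'$ projects to $\pi_Cs$; apply 1. For 4, the parts of $x$ and $y$ that remain after $s$ have the same sequence of shared events; between consecutive shared events, interleave them in any order. For 5, if $\pi_Cs\pre\pi_Cs''$ and $\pi_Ds''\pre\pi_Ds'$ then $\pi_{C\cap D}s\pre\pi_{C\cap D}s'$. Conversely, if $\pi_{C\cap D}s'=(\pi_{C\cap D}s)w$, take for $s''$ a merge of $(\pi_Cs)w$ and $\pi_Ds'$.
\end{proof}

A formula or a set of histories is \emph{$C$-local} :iff its truth at $s$ depends only on $\pi_Cs$. A \emph{$C$-local variable} is a formula $\Box_CP$ whose variable $P$ is used for nothing else. It can denote exactly the $C$-local upward-closed sets.

\begin{proposition}[Perfect knowledge]\label{prop:perfect}
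Each of the LIiP-schemas
\[
\phi\to M\pm_a\phi,\qquad
a\kn M\to\bigl((M\pm_a(\phi\lor\psi))\to((M\pm_a\phi)\lor(M\pm_a\psi))\bigr)
\]
is valid if and only if $v(a)=\A$.
\end{proposition}
\begin{proof}
If $v(a)=\A$, use Fact~\ref{fact}.2. Otherwise, let $P$ say that there is a first event and it is in $\Sigma_{v(a)}$, and $P'$ that there is a first event and it is not. At a one-event history in $\St_{v(a)}$, both $P$ and $a\pm_a(P\lor P')$ hold, but neither $a\pm_aP$ nor $a\pm_aP'$ does.
\end{proof}

\subsection{Algorithmically}\label{sec:alg}
\begin{definition}[Crossing and partial supervision]
Views $C_0$ and $C_1$ \emph{cross} :iff $C_0\cap C_1$, $C_0\setminus C_1$ and $C_1\setminus C_0$ are all non-empty. A \emph{partial supervisor} is a proper view that contains two disjoint views.
\end{definition}

\begin{theorem}[Dichotomy]\label{thm:main}
If the network $v$ has crossing views or a partial supervisor, then $\LP(v)$ is $\Pi^1_1$-complete. Otherwise $\LP(v)$ is decidable.
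\end{theorem}
\begin{proof}
A model together with its satisfaction relation can be coded by a set of natural numbers, on which Definition~\ref{def:truth} is an arithmetical condition. So validity is in $\Pi^1_1$. The rest is Propositions~\ref{prop:dec}, \ref{prop:cross} and~\ref{prop:super}.
\end{proof}

\begin{corollary}[Ordinary agents as reviewers]\label{cor:kramer}
For Kramer's network on any finite set of agents, $\LP(v)$ is decidable.
\end{corollary}

\subsubsection{Decidability}
Fix a formula $\phi_0$ and a network with neither crossing views nor a partial supervisor. Any two views are then disjoint or comparable, and the views inside a proper view form a chain. Let the \emph{blocks} $C_1,\dots,C_k$ be the maximal proper views, together with the set of all remaining agents if that is non-empty. They partition $\A$. We first reduce the refutability of $\phi_0$ to independent problems about the blocks. Then we solve these by descending each chain.

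\paragraph{Labellings}
By Fact~\ref{fact}.2, we may assume that all modalities in $\phi_0$ are boxes $\Box_C$ for proper views $C$. By Fact~\ref{fact}.5, we may further assume that when $C$ is not a block, the argument of $\Box_C$ begins with the box of the next larger view. Let $\Phi$ be the set of subformulas of $\phi_0$, and $\Phi_D$ the set of all $\Box_C\psi\in\Phi$ with $C\subseteq D$. So for proper views $C\subsetneq D$, $\Box_C\psi\in\Phi$ implies $\psi\in\Phi_D$.

Let $D$ be a block, a proper view or empty. A \emph{labelling} of $D$ is a map $\chi:\St_D\to2^{\Phi_D}$. It is \emph{monotone} :iff $u\pre u'$ implies $\chi(u)\subseteq\chi(u')$. It is \emph{coherent} :iff for all $u\in\St_D$ and all $\Box_C\psi\in\Phi_D$ with $C\neq D$,
\[
\Box_C\psi\in\chi(u)\quad\text{iff}\quad\psi\in\chi(u')\text{ for all $u'\in\St_D$ with $\pi_Cu'=\pi_Cu$.}
\]

\paragraph{Padding}
The \emph{sort} of an event $(a,M)$ consists of $a$ and the set of atoms that occur both in $M$ and in $\phi_0$. The sort is \emph{blank} :iff this set is empty. There are finitely many sorts, and each has infinitely many events because there are infinitely many data. The truth of a formula $a\kn M\in\Phi$ at a history depends only on the set of non-blank sorts occurring in it.

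Fix a monoid homomorphism $h:\St\to\St$ as follows. For each agent, $h$ erases infinitely many of her blank events, which we call \emph{idle.} It maps every other event to an event of the same sort, and every event is the image of infinitely many events. Then $h$ commutes with projections, and for $C\subseteq D$ and $u\in\St_C$,
\begin{equation}\label{eq:lift}
h[\{s\in\St_D\mid\pi_Cs=u\}]=\{w\in\St_D\mid\pi_Cw=h(u)\}.
\end{equation}
(Given $w$, replace its $\Sigma_C$-events by the non-idle events of $u$, replace its other events by any preimages, and insert the idle events of $u$.)

\begin{lemma}[Realisation]\label{lem:real}
Let $G$ be a countable directed graph with root $r$ and edge labels in $\Sigma_D$, in which every vertex has an outgoing edge with every label. There is a map $f$ from $\St_D$ to vertices with $f(\nil)=r$ such that:
\begin{enumerate}
\item $f(se)=f(s)$ if $e$ is idle, and otherwise $f(s)\xrightarrow{h(e)}f(se)$ is an edge;
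\item every edge leaving $f(s)$ arises in this way from some $e$;
\item if $C\subsetneq D$, $u\in\St_C$, and a path from $r$ to $x$ has a label $w$ with $\pi_Cw=h(u)$, then $x=f(s)$ for some $s$ with $\pi_Cs=u$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are countably many choices of $C$, $u$ and a path as in 3. For each, use \eqref{eq:lift} to pick $s'$ with $h(s')=w$ and $\pi_Cs'=u$. Pick also an idle $e_0\in\Sigma_{D\setminus C}$, a different one for each choice. Define $f$ on the prefixes of $e_0s'$ by following the path and pausing at idle events. This secures 3.

For each $s$, there is now at most one non-idle $e$ with $f(se)$ defined. Complete $f$ by induction on length. Put $f(se):=f(s)$ for idle $e$, and distribute the infinitely many unused preimages of each label onto the edges with that label leaving $f(s)$.
\end{proof}

\paragraph{Separating the blocks}
A \emph{step} in $\St_{C_i}$ appends one event. A step in $\mathbb{T}:=\prod_i\St_{C_i}$ is a step in one coordinate, and $\pre$ on $\mathbb{T}$ is coordinatewise. On subsets of any one of these spaces, define:
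\begin{itemize}
\item $x\in\AG\,X$ :iff every $y\ext x$ is in $X$;
\item $x\in\EX\,X$ :iff some step leads from $x$ into $X$;
\item $x\in\Rec(X_1,\dots,X_m)$ :iff some sequence $x\pre y_1\pre y_2\pre\cdots$, repetitions allowed, visits each $X_j$ infinitely often;
\item $x\in\Once\,X$ :iff some $y\pre x$ is in $X$;
\item $x\in\Past(X,Y)$ :iff some step leads from $X$ to a point $y\in Y$ with $y\pre x$.
\end{itemize}
A \emph{test} at $u\in\St_{C_i}$ is any condition on the label of $u$ and the set of non-blank sorts in $u$. An \emph{$i$-term} is built from tests with $\cup$, $\cap$ and these five operators. Given a labelling of $C_i$, it denotes a subset of $\St_{C_i}$.

\begin{lemma}[Separation]\label{lem:sep}
One can compute finitely many tuples $(A_1,\dots,A_k)$, with $A_i$ an $i$-term, such that $\phi_0$ is not valid iff, for one of these tuples, each $C_i$ has a monotone coherent labelling under which $\nil\in A_i$.
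\end{lemma}
\begin{proof}
\emph{Step 1: a condition on labellings.}
A \emph{type} is a set $p\subseteq\Phi$ that respects the classical clauses for $\bot,\land,\lor$ and, for formulas in $\Phi$, satisfies: $\alpha,\alpha\to\beta\in p$ implies $\beta\in p$; $\beta\in p$ implies $\alpha\to\beta\in p$; and $\Box_C\psi\in p$ implies $\psi\in p$. A \emph{defect} of $p$ is a formula $\alpha\to\beta\in\Phi\setminus p$ with $\alpha\notin p$.

Let $\chi_i$ be a monotone labelling of $C_i$, for each $i$. Let $F_p$ be the set of $\vec x\in\mathbb{T}$ such that $\chi_i(x_i)=p\cap\Phi_{C_i}$ for all $i$, and $p$ contains exactly those formulas $a\kn M\in\Phi$ that are true at $x_1\cdots x_k$. By downward induction on $p$, with $\theta_1,\dots,\theta_m$ its defects, put
\begin{align*}
X_{p,\theta}&:=F_p\cap\EX\,\textstyle\bigcup\{W_q\mid q\supsetneq p,\ \theta\notin q\},\\
H_p&:=F_p\cap\Rec(F_p,X_{p,\theta_1},\dots,X_{p,\theta_m}),\\
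W_p&:=H_p\cap\AG\bigl(H_p\cup\textstyle\bigcup_{q\supsetneq p}W_q\bigr).
\end{align*}
The set $F_p$ is order-convex by monotonicity, $\Rec$-sets are downward closed, and $\AG$-sets are upward closed. This gives (W1), and the other two properties follow from it and the definitions.
\begin{itemize}
\item[(W1)] If $\vec x\pre\vec y\pre\vec z$, $\vec x\in W_p$ and $\vec z\in H_p$, then $\vec y\in W_p$.
\item[(W2)] If $\vec x\in W_p$ and $\vec x\pre\vec y$, then $\vec y\in W_q$ for some $q\supseteq p$.
\item[(W3)] If $\vec x\in W_p$ and $\theta$ is a defect of $p$, then some $\vec y\ext\vec x$ is in $W_p\cap X_{p,\theta}$.
\end{itemize}
Given a type $p_0$, put $R_{p_0}:=W_{p_0}$ and, for $p\supsetneq p_0$,
\[
R_p:=W_p\cap\textstyle\bigcup_{p_0\subseteq q\subsetneq p}\Past(R_q,W_p).
\]
Consider the following condition on $\chi_1,\dots,\chi_k$.
\begin{itemize}
\item[$(*)$] There is a type $p_0$ with $\phi_0\notin p_0$ and $\vec\nil\in W_{p_0}$ such that, whenever $u\in\St_{C_i}$ and $\Box_{C_i}\psi\in\Phi\setminus\chi_i(u)$, there are $p\supseteq p_0$ and $\vec x\in R_p$ with $\psi\notin p$ and $x_i=u$.
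\end{itemize}

\emph{Step 2: a counter-model yields monotone coherent labellings with $(*)$.}
Let $\mathrm{tp}(s)$ be the set of formulas in $\Phi$ true at $s$, and $\vec\pi s:=(\pi_{C_i}s)_i$. Put $p_0:=\mathrm{tp}(\nil)$ and $\chi_i(u):=\mathrm{tp}(u)\cap\Phi_{C_i}$. By Fact~\ref{fact}, $\phi_0\notin p_0$, the $\chi_i$ are monotone and coherent, and $\vec\pi s\in F_{\mathrm{tp}(s)}$.

We show by downward induction on $p$ that $\mathrm{tp}(s)=p$ implies $\vec\pi s\in W_p$. For a defect $\theta=\alpha\to\beta$ of $p$, take $s'\ext s$ that satisfies $\alpha$ but not $\beta$. Let $t$ be the longest prefix of $s'$ of type $p$. The next prefix has a larger type that omits $\theta$, so $\vec\pi t\in X_{p,\theta}$. Repeating this from $t$, cyclically through the defects, gives $\vec\pi s\in H_p$. (Without defects, use a constant sequence.) This holds for every $s$ of type $p$. Since every $\vec y\ext\vec\pi s$ is $\vec\pi s'$ for some $s'\ext s$, we get $\vec\pi s\in W_p$.

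By upward induction on types, $\vec\pi s\in R_{\mathrm{tp}(s)}$: look at the step at which the prefixes of $s$ first take the type of $s$. Now $(*)$ follows from Fact~\ref{fact}.3.

\emph{Step 3: monotone coherent labellings with $(*)$ yield a counter-model.}
Let $G$ have the vertices $(p,\vec x)$ with $\vec x\in W_p$, and the root $(p_0,\vec\nil)$. Draw an $e$-edge from $(p,\vec x)$ to $(q,\vec y)$ when $p\subseteq q$ and $\vec y$ arises from $\vec x$ by appending $e$ in its block. By (W2), Lemma~\ref{lem:real} applies with $D=\A$. It gives a map of the form $f(s)=(\lambda(s),\vec\pi h(s))$ with $\lambda$ monotone. By (W1) and induction on $p$, the vertex $(p,\vec x)$ is reachable from the root whenever $\vec x\in R_p$.

Make a variable true at $s$ iff it is in $\lambda(s)$. We show by induction on $\theta\in\Phi$ that $s\models\theta$ iff $\theta\in\lambda(s)$; then $\phi_0$ fails at $\nil$. For $a\kn M$, note that $s$ and $h(s)$ have the same non-blank sorts. The cases $\bot,\land,\lor$ are immediate. For boxes we use Fact~\ref{fact}.3.
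\begin{itemize}
\item $\theta=\alpha\to\beta$. If $\theta\in\lambda(s)$, use the monotonicity of $\lambda$. Suppose $\theta\notin\lambda(s)$. As long as $\theta$ is a defect, (W3), (W1) and Lemma~\ref{lem:real}.2 give an extension with a strictly larger type that omits $\theta$. We end at a type that contains $\alpha$ and omits $\theta$, and hence omits $\beta$.
\item $\theta=\Box_{C_i}\psi$. We have $\theta\in\lambda(s)$ iff $\theta\in\chi_i(h(\pi_{C_i}s))$. If so, then $\theta$, and hence $\psi$, is in $\lambda(s')$ whenever $\pi_{C_i}s'=\pi_{C_i}s$. If not, then $(*)$ and Lemma~\ref{lem:real}.3 give such an $s'$ with $\psi\notin\lambda(s')$.
\item $\theta=\Box_C\psi$ with $C\subsetneq C_i$. By coherence, $\theta\in\lambda(s)$ iff $\psi\in\chi_i(w)$ for all $w\in\St_{C_i}$ with $\pi_Cw=h(\pi_Cs)$. By \eqref{eq:lift}, this says that $\psi\in\lambda(s')$ whenever $\pi_Cs'=\pi_Cs$.
\end{itemize}

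\emph{Step 4: decomposing $(*)$.}
Call a finite union of products $\prod_iA_i$ of $i$-terms \emph{rectangular.} Each $F_p$ is rectangular. Rectangular sets are closed under $\cup$, $\cap$ and the five operators, effectively and independently of the labellings:
\begin{itemize}
\item $\Once$, $\Rec$, $\EX$ and $\Past$ distribute over finite unions in each argument, $\Rec$ by the pigeonhole principle.
\item On products, $\Once$ and $\Rec$ act coordinatewise. For $\Rec$, thin the sequence in each coordinate so that it visits the $m$ sets in cyclic order.
\item $\EX\prod_iA_i=\bigcup_i\bigl(\EX\,A_i\times\prod_{j\neq i}A_j\bigr)$.
\item $\Past(\prod_iA_i,\prod_iA'_i)=\bigcup_i\bigl(\Past(A_i,A'_i)\times\prod_{j\neq i}\Once(A_j\cap A'_j)\bigr)$.
\item A rectangular set is a finite intersection of sets $\{\vec x\mid x_i\in A_i\text{ for some }i\}$. The operator $\AG$ distributes over intersections, and maps such a set to $\{\vec x\mid x_i\in\AG\,A_i\text{ for some }i\}$.
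\end{itemize}
So all $W_p$ and $R_p$ are rectangular. Fix $p_0$ and $\Box_{C_i}\psi$, and write $\bigcup_{p\not\ni\psi}R_p=\bigcup_{l\in L}\prod_jA_{l,j}$. Let $T$ test whether the label contains $\Box_{C_i}\psi$. The demand of $(*)$ for this formula holds iff there is $L'\subseteq L$ with
\[
\nil\in\AG\bigl(T\cup\textstyle\bigcup_{l\in L'}A_{l,i}\bigr)\quad\text{and}\quad
\nil\in\Rec(A_{l,j})\text{ for all $l\in L'$ and $j\neq i$.}
\]
(The last condition says that $A_{l,j}$ is non-empty.) Hence $(*)$ is a computable positive Boolean combination of statements ``$\nil\in A$'' for terms $A$. Its disjunctive normal form provides the tuples.
\end{proof}

\paragraph{Descending a chain}
A \emph{specification} on $D$ consists of
\begin{itemize}
\item a finite set $Q$ of \emph{colours,} some of them \emph{initial,} and a map $g:Q\to2^{\Phi_D}$;
\item \emph{transitions} $q\xrightarrow{\delta}q'$ for sorts $\delta$ of $\Sigma_D$, including $q\xrightarrow{\delta}q$ for all $q$ and all blank $\delta$;
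\item for each colour, finitely many \emph{requirements,} which are regular sets of \emph{traces} $q_0\delta_1q_1\cdots\delta_nq_n$ with $n\geq0$.
\end{itemize}
A \emph{solution} is a map $\lambda:\St_D\to Q$ such that $\lambda(\nil)$ is initial, every step follows a transition of its sort, and for every $s$ and every requirement of $\lambda(s)$, some path from $s$ has its trace in that requirement. The labelling of $\lambda$ is $g\circ\lambda$, and $\lambda$ is \emph{coherent} :iff its labelling is.

\begin{lemma}[Terms as specifications]\label{lem:spec}
From an $i$-term $A$ one can compute a specification on $C_i$ whose solutions have as labellings exactly the monotone labellings under which $\nil\in A$.
\end{lemma}
\begin{proof}
A colour consists of a label (its $g$-value), a set of non-blank sorts, and a set of \emph{claimed} subterms of $A$. Claimed tests must hold. A claimed intersection needs both its parts claimed, a claimed union one, and a claimed $\AG\,X$ needs $X$ claimed. An initial colour has no sorts, claims $A$, claims no $\Past$-term, and claims $\Once\,X$ only if it claims $X$.

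We allow $q\xrightarrow{\delta}q'$ iff the label of $q'$ includes that of $q$, the set of sorts is updated by $\delta$, all $\AG$-claims are kept, and
\begin{itemize}
\item $q'$ claims $\Once\,X$ only if $q$ does or $q'$ claims $X$;
\item $q'$ claims $\Past(X,Y)$ only if $q$ does, or $q$ claims $X$ and $q'$ claims $Y$.
\end{itemize}
Blank loops satisfy these conditions. A colour claiming $\EX\,X$ requires one step to a colour claiming $X$. A colour claiming $\Rec(X_1,\dots,X_m)$ requires, for each $j$, a path to a colour claiming both this term and $X_j$.

In a solution all claims are true, by induction on terms. Conversely, given a monotone labelling with $\nil\in A$, claiming exactly the true subterms at each history gives a solution.
\end{proof}

\begin{lemma}[Narrowing]\label{lem:narrow}
It is decidable whether a specification on $D$ has a coherent solution, where $D$ is a block, a proper view or empty.
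\end{lemma}
\begin{proof}
We use induction on $|D|$. If $D=\emptyset$, then $\St_D=\{\nil\}$ and we inspect the initial colours. Otherwise, let $C$ be the largest view strictly inside $D$, or $\emptyset$ if there is none. Call the sorts of $\Sigma_C$ \emph{visible} and the other sorts of $\Sigma_D$ \emph{hidden.} We construct a specification on $C$.
\begin{itemize}
\item Its colours are the non-empty $R\subseteq Q$ with three properties. All $q\in R$ have the same value $g(q)\cap\Phi_C=:g'(R)$. A formula $\Box_C\psi\in\Phi$ is in $g'(R)$ iff $\psi\in g(q)$ for all $q\in R$. Every $q\in R$ has a successor in $R$ for every hidden sort.
\item $R$ is initial :iff it contains an initial colour from which all its members are reachable by hidden transitions inside $R$.
\item $R\xrightarrow{\delta}R'$ :iff every $q\in R$ has a $\delta$-successor in $R'$, and every member of $R'$ is reachable by hidden transitions inside $R'$ from a $\delta$-successor in $R'$ of a member of $R$. Blank loops satisfy this.
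\item For each $q\in R$ and each requirement $L$ of $q$, the colour $R$ has the following requirement. It consists of the traces $R_0\delta_1R_1\cdots\delta_nR_n$ for which some sequence of transitions from $q$ has its trace in $L$, has the visible sorts $\delta_1,\dots,\delta_n$, and is inside $R_j$ whenever it has taken exactly $j$ visible transitions. This set is effectively regular, since an automaton can guess the sequence.
\end{itemize}
Suppose that $\lambda$ is a coherent solution on $D$, and put $\rho(u):=\{\lambda(s)\mid\pi_Cs=u\}$. Coherence gives the first two properties of a colour, and appending hidden events gives the third. The histories that project to $ue$ are the histories $sew$ with $\pi_Cs=u$ and $w$ hidden. This gives the transition condition, and likewise the initial one. Requirements are met by projecting paths. Finally, $g'\circ\rho$ is coherent because $g'(\rho(\pi_Cs))=g(\lambda(s))\cap\Phi_C$.

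Conversely, let $\rho$ be a coherent solution on $C$. Let $G$ have the vertices $(q,u)$ with $q\in\rho(u)$. Draw an $e$-edge from $(q,u)$ to $(q',u\,\pi_Ce)$ when there is a transition from $q$ to $q'$ with the sort of $e$. Take as root $(q_0,\nil)$, where $q_0$ witnesses that $\rho(\nil)$ is initial. Every vertex has outgoing edges with all labels. Every vertex $(q,u)$ is reachable, by induction on $u$.

Lemma~\ref{lem:real} gives a map $f(s)=(\lambda(s),h(\pi_Cs))$. By its item 1 and the blank loops, $\lambda$ follows transitions. The requirements met by $\rho$ provide paths in $G$, and item 2 lifts these, so $\lambda$ meets its requirements. By item 3,
\[
\{\lambda(s)\mid\pi_Cs=u\}=\rho(h(u))\quad\text{for all }u\in\St_C.
\]
So $\lambda$ is coherent for the formulas $\Box_C\psi$, by the definition of the colours. Every other view strictly inside $D$ lies inside $C$, and for its boxes coherence follows from that of $\rho$ and \eqref{eq:lift}.

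Thus the two specifications have coherent solutions together or not at all, and the induction hypothesis applies.
\end{proof}

\begin{proposition}[Disjoint chains]\label{prop:dec}
If $v$ has neither crossing views nor a partial supervisor, then $\LP(v)$ is decidable, uniformly in $v$.
\end{proposition}
\begin{proof}
Compute the tuples of Lemma~\ref{lem:sep}, and apply Lemmas~\ref{lem:spec} and~\ref{lem:narrow} to each of their components.
\end{proof}

\subsubsection{Undecidability}
\begin{proposition}[Crossing views]\label{prop:cross}
If $v$ has crossing views, then $\LP(v)$ is $\Pi^1_1$-hard.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cross}.
\end{proof}

For partial supervisors we need a way to count steps. Let $D$ be a proper view, $B'$ a datum, and $J:=\CM\kn B'$. For a $D$-local formula $\alpha$, let $\ominus\alpha$ be a new $D$-local variable and $U$ a new variable. The \emph{delay axioms} for $\alpha$ are
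\[
J\to\alpha\lor U,\qquad \ominus\alpha\to J\lor U,\qquad \Box_DU\to J.
\]

\begin{lemma}[Delay]\label{lem:delay}\
\begin{enumerate}
\item Suppose that the delay axioms hold at all histories, and that $x\in\St_D$ does not contain $B'$. If $x\models\ominus\alpha$, then $x=x'e$ for an event $e$ and an $x'\models\alpha$.
\item In any model, the two new variables can be interpreted so that the delay axioms hold at all histories, and $s\models\ominus\alpha$ iff $\pi_Ds=x'e$ for an event $e$ and an $x'\models\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, we have $x\not\models J$, so $x\not\models\Box_DU$. Take a shortest $s$ with $\pi_Ds=x$ and $s\not\models U$. Since $s\models\ominus\alpha$, we get $s\models J$. So $s=s'e$, and by minimality $e$ is the last event of $x$. It does not contain $B'$, so $s'\models J$. As $s'\not\models U$, we get $s'\models\alpha$. Put $x':=\pi_Ds'$.

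For 2, the stated meaning of $\ominus\alpha$ is $D$-local and upward closed. Let $U$ hold at $s$ iff some prefix of $s$ satisfies $J$ but not $\alpha$, or satisfies $\ominus\alpha$ but not $J$. This secures the first two axioms. For the third, let $s\not\models J$ and $x:=\pi_Ds$. If $x\not\models\alpha$, then $x\not\models U$. Otherwise, insert an event $(b,B')$ with $b\notin D$ immediately after the shortest prefix of $x$ that satisfies $\alpha$. Before this event, $J$ and $\ominus\alpha$ fail; from it on, $J$ and $\alpha$ hold. So the result projects to $x$ and does not satisfy $U$. In both cases $s\not\models\Box_DU$.
\end{proof}

\begin{proposition}[Partial supervisors]\label{prop:super}
If $v$ has a partial supervisor, then $\LP(v)$ is $\Pi^1_1$-hard.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:super}.
\end{proof}

\begin{remark}[The role of perfect knowledge]
That proof uses $D\neq\A$ only through Lemma~\ref{lem:delay}. So with $D=\A$, it also shows that Kramer's network with at least two ordinary agents has a $\Pi^1_1$-hard logic once we add the primitive operator ``$\phi$ held before the last event.'' This operator preserves persistence. Corollary~\ref{cor:kramer} therefore depends on $\CM$ missing no input with which the operator could be simulated.
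\end{remark}

\section{Conclusion}
We have classified the finite networks by the decidability of their intuitionistic logic of input histories (cf.\ Section~\ref{sec:contribution}). We leave open the exact complexity and an axiomatisation in the decidable cases, as well as richer message languages.

Among related work, knowledge defined by projections of asynchronous computations goes back to Chandy and Misra \cite{CM86}. Halpern and Vardi \cite{HV89} proved $\Pi^1_1$-hardness for classical logics of knowledge and time with perfect recall and common knowledge; see \cite{vBP06} for a survey. They too compare two runs in lockstep, as we do in Appendix~\ref{app:super}, but they have temporal operators and non-persistent facts to do it with. Appendix~\ref{app:cross} uses a later world to single out an individual. We take this idea from the undecidability proof for two-variable intuitionistic logic by Kontchakov, Kurucz and Zakharyaschev \cite{KKZ05}, and add an argument about interleavings to obtain recurrence. Step~4 of Lemma~\ref{lem:sep} is a composition argument in the manner of \cite{FV59,Rab07}. Lemma~\ref{lem:narrow} adapts the subset and narrowing constructions of \cite{Rei84,KV99}.

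\appendix
\section{Remaining proofs}\label{app}
In both proofs, $a_0$ and $a_1$ are agents with views $C_0$ and $C_1$. Subscripts that name one of them are read modulo~2, and $o$ ranges over $\{0,1\}$. We write $\pi_o$ and $\Box_o$ for $\pi_{C_o}$ and $\Box_{C_o}$. We fix a datum $B$ and put $K_o:=a_o\kn B$. A \emph{$B$-event} is an event whose message contains $B$.

\subsection{Proof of Proposition~\ref{prop:cross}}\label{app:cross}
We reduce from recurring tiling, which is $\Sigma^1_1$-complete \cite{Har85}. An instance is a finite set of tiles $t$, each with edge colours $\mathrm{in}_0(t),\mathrm{out}_0(t),\mathrm{in}_1(t),\mathrm{out}_1(t)$, and a distinguished tile $t_*$. A solution is a family $(t_{i,j})_{i,j\in\mathbb{N}}$ with
\[
\mathrm{out}_0(t_{i,j})=\mathrm{in}_0(t_{i+1,j}),\qquad
\mathrm{out}_1(t_{i,j})=\mathrm{in}_1(t_{i,j+1}),
\]
and $t_{0,j}=t_*$ for infinitely many $j$.

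Let $C_0$ and $C_1$ cross. Call the events of $C_0\cap C_1$ \emph{public,} and write $\pi_*$ and $\Box_*$ for $\pi_{C_0\cap C_1}$ and $\Box_{C_0\cap C_1}$ (cf.\ Fact~\ref{fact}.5). The idea is that $a_0$ privately receives a token $2i$ and $a_1$ a token $2j+1$, which together name the cell $(i,j)$. A public query selects a token, whose two neighbours can then be compared. Recurrence is enforced because the times at which tokens are received cannot decrease forever.

We use the $C_o$-local variables $\nm{Tok}_o$, $\nm{Sel}_o$, $\nm{Next}_o$, $\nm{Prev}_o$, $\nm{Col}_{o,c}$, the $C_0$-local $\nm{Init}$, the $C_1$-local $\nm{Good}$, the $(C_0\cap C_1)$-local $Y$ and $Z$, and the plain variables $\nm{Succ}_o$, $\nm{First}_o$, $\nm{Tile}_t$. Let $\Gamma$ be the conjunction, over all $o$, tiles $t$ and colours $c\neq c'$, of
\begin{itemize}
\item[(X1)] $\nm{Tok}_o\land\Box_o(\nm{Tok}_{o+1}\land\nm{Succ}_o\to Z)\to Z$;
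\item[(X2)] $\nm{Tok}_o\land\neg\nm{Sel}_o\to Z$;
\item[(X3)] $\nm{Sel}_o\land\nm{Succ}_o\to\nm{Next}_{o+1}$ and $\nm{Sel}_o\land\nm{Succ}_{o+1}\to\nm{Prev}_{o+1}$;
\item[(X4)] $\nm{Tok}_0\land\nm{Tok}_1\to\bigvee_t\nm{Tile}_t$, \ $\nm{Init}\land\nm{Good}\to\nm{Tile}_{t_*}$, and\\ $\nm{Tok}_1\to\nm{Good}\lor\neg\nm{Good}$;
\item[(X5)] $\nm{Prev}_o\land\nm{Tile}_t\to\nm{Col}_{o+1,\mathrm{out}_o(t)}$, \ $\nm{Next}_o\land\nm{Tile}_t\to\nm{Col}_{o+1,\mathrm{in}_o(t)}$, and\\ $\neg(\nm{Col}_{o,c}\land\nm{Col}_{o,c'})$;
\item[(X6)] $\nm{Tok}_o\to K_o$, \ $\Box_*K_o\to Z$, and $K_o\to Y\lor\neg\nm{Tok}_o$;
\item[(X7)] $K_o\to K_{o+1}\lor\nm{First}_o$ and $\nm{Sel}_o\land\nm{Next}_{o+1}\land\nm{First}_o\to\nm{Good}$.
\end{itemize}
We show that the instance has a solution iff the following formula is not valid:
\[
\phi:=\Box_*\Gamma\to\bigl(Y\lor(\nm{Init}\land\nm{Tok}_0\to Z)\bigr).
\]

\paragraph{From a solution to a counter-model}
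Call $n$ \emph{good} :iff $n=2j+1$ with $t_{0,j}=t_*$. Let $\beta(n)$ be one plus the distance from $n$ to the least good number $\geq n$. Then $\beta(n)\leq\beta(n+1)$ only if $n$ is good.

Choose distinct public events $\tau,q_0,q_1,\dots$ that do not contain $B$, and distinct $B$-events $b_n\in\Sigma_{C_n\setminus C_{n+1}}$. At a history $s$, say that $a_o$ \emph{holds} $n$ :iff the first $B$-event of $\pi_os$ is $b_n$ and is preceded by exactly $\beta(n)$ public events. Say that \emph{the query is} $n$ :iff the first public event other than $\tau$ is $q_n$. Interpret the variables as follows.
\begin{itemize}
\item $Y$: a public event has occurred. $Z$: one other than $\tau$ has occurred.
\item $\nm{Tok}_o$: $a_o$ holds a number. $\nm{Init}$: $a_0$ holds $0$. $\nm{Good}$: $a_1$ holds a good number.
\item $\nm{Succ}_o$: for some $n$, $a_o$ holds $n$ and $a_{o+1}$ holds $n+1$.
\item $\nm{Tile}_t$: for some $i,j$ with $t=t_{i,j}$, $a_0$ holds $2i$ and $a_1$ holds $2j+1$.
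\item $\nm{Sel}_o$, $\nm{Next}_o$, $\nm{Prev}_o$: for some $n$, the query is $n$ and $a_o$ holds $n$, $n+1$, $n-1$, respectively.
\item $\nm{Col}_{1,c}$: for some $i,j$ with $c=\mathrm{in}_0(t_{i,j})$, the query is $2i-1$ and $a_1$ holds $2j+1$.
\item $\nm{Col}_{0,c}$: for some $i,j$ with $c=\mathrm{in}_1(t_{i,j})$, the query is $2j$ and $a_0$ holds $2i$.
\item $\nm{First}_o$: some prefix satisfies $K_o$ but not $K_{o+1}$.
\end{itemize}
These sets are upward closed and local as required. We check that $\Gamma$ holds at all histories.

Let $a_o$ hold $n$ at $s$, with $s\not\models Z$. For (X1), append enough copies of $\tau$ to $\pi_os$, and insert $b_{n+1}$ after the $\beta(n+1)$-th public event. The result satisfies $\nm{Tok}_{o+1}\land\nm{Succ}_o$ but not $Z$. For (X2), note that $sq_n\models\nm{Sel}_o$. The axioms (X3)--(X5) hold because held numbers and the query are unique and never change, and because adjacent tiles match.

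In (X6), the first part is clear. If $s\models\Box_*K_o$, then $\pi_*s\models K_o$, so a public event differs from $\tau$. If $K_o$ holds before any public event, then $a_o$ never holds a number, since $\beta\geq1$. In (X7), the first part is clear. The premise of the second implies that $a_o$ holds some $n$ and $a_{o+1}$ holds $n+1$, with $\beta(n)\leq\beta(n+1)$. So $n$ is good, $o=1$, and $\nm{Good}$ holds.

Finally, $Y$ fails at $\nil$, and $\tau^{\beta(0)}b_0$ satisfies $\nm{Init}\land\nm{Tok}_0$ but not $Z$. So $\nil\not\models\phi$.

\paragraph{From a counter-model to a solution}
There are histories $r\pre s_{-1}$ such that $r$ satisfies $\Box_*\Gamma$ but not $Y$, and $s_{-1}$ satisfies $\nm{Init}\land\nm{Tok}_0$ but not $Z$. Then $\Gamma$ holds at every history whose public part extends $\pi_*r$, and we apply it only at such histories.

By (X1), we find successively $s_0,s_1,\dots$ with
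\[
\pi_ns_{n-1}\pre\pi_ns_n,\qquad s_n\models\nm{Tok}_{n+1}\land\nm{Succ}_n,\qquad s_n\not\models Z.
\]
Put $x_n:=\pi_ns_n$ and $w_n:=\pi_*s_n$. Then $x_n\models\nm{Tok}_n$, $x_0\models\nm{Init}$, and $\pi_*r\pre w_0\pre w_1\pre\cdots$. For a public word $w=w_nw'$, write $x_n[w]:=x_nw'$.

\emph{Selection.} Let $N>n$. The history $x_n[w_N]$ satisfies $\nm{Tok}_n$ but not $Z$. By (X2) and locality, it has an extension $y\in\St_{C_n}$ with $y\models\nm{Sel}_n$. Put $w:=\pi_*y$. By Fact~\ref{fact}.4, $s_n$ extends to a merge of $y$ and $x_{n+1}[w]$. If $n\geq1$, then $s_{n-1}$ extends to a merge of $y$ and $x_{n-1}[w]$. So (X3) and locality give
\begin{equation}\label{eq:sel}
x_{n+1}[w]\models\nm{Next}_{n+1}\quad\text{and, if $n\geq1$,}\quad x_{n-1}[w]\models\nm{Prev}_{n-1}.
\end{equation}

\emph{Tiling.} For $i,j\in\mathbb{N}$ and $m:=\max(2i,2j+1)$, fix a merge of $x_{2i}[w_m]$ and $x_{2j+1}[w_m]$. By (X4), we can choose $t_{i,j}$ so that this merge satisfies $\nm{Tile}_{t_{i,j}}$, and choose $t_{0,j}=t_*$ whenever $x_{2j+1}\models\nm{Good}$. For every public $w\ext w_m$, some merge of $x_{2i}[w]$ and $x_{2j+1}[w]$ then satisfies $\nm{Tile}_{t_{i,j}}$, by Fact~\ref{fact}.4.

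Apply \eqref{eq:sel} with $n=2i+1$ and $N>\max(2i+2,2j+1)$. By (X5), $x_{2j+1}[w]$ satisfies $\nm{Col}_{1,c}$ both for $c=\mathrm{out}_0(t_{i,j})$ and for $c=\mathrm{in}_0(t_{i+1,j})$. So these colours are equal. In the same way, $n=2j+2$ and a large $N$ give $\mathrm{out}_1(t_{i,j})=\mathrm{in}_1(t_{i,j+1})$.

\emph{Recurrence.} By (X6), $x_n$ contains a $B$-event. No such event is public, since $s_n\not\models Z$. Let $\beta_n$ be the number of public events before the first one. Then $\beta_n>|\pi_*r|$. Otherwise the longest prefix of $x_n$ with public part $\pi_*r$ would satisfy $K_n$ but not $Y$, hence $\neg\nm{Tok}_n$, contrary to $x_n\models\nm{Tok}_n$.

As the $\beta_n$ are natural numbers, $\beta_n\leq\beta_{n+1}$ for infinitely many $n$. For such an $n$, take $y$ and $w$ as in the selection. Merge $y$ and $x_{n+1}[w]$ so that, in each stretch without public events, the events of $y$ come first. The prefix of this merge that ends with the first $B$-event of $y$ satisfies $K_n$ but not $K_{n+1}$, and its public part extends $\pi_*r$. By (X7) and \eqref{eq:sel}, the merge satisfies $\nm{First}_n$ and then $\nm{Good}$. So whichever of $x_n,x_{n+1}$ has an odd index has an extension satisfying $\nm{Good}$. By (X4), it satisfies $\nm{Good}$ itself. Hence $t_{0,j}=t_*$ for infinitely many $j$.\qed

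\subsection{Proof of Proposition~\ref{prop:super}}\label{app:super}
We reduce from the following problem, which is $\Sigma^1_1$-complete \cite[Theorem~3.3]{Fin12}. An instance consists of finitely many pairs of non-empty words $(g_0(i),g_1(i))$ and a B\"uchi automaton over the indices $i$. A solution is an accepted sequence $i_0i_1\cdots$ with $g_0(i_0)g_0(i_1)\cdots=g_1(i_0)g_1(i_1)\cdots$.

\paragraph{Tapes}
An index sequence $i_0i_1\cdots$ and a run $q_0q_1\cdots$ on it determine an \emph{$o$-tape,} with one cell for each position $n\geq0$ of $g_o(i_0)g_o(i_1)\cdots$. If $n$ is the $l$-th position of the factor $g_o(i_m)$, the cell carries the \emph{letter} $(n\bmod4,\,m\bmod4,\,i_m,\,l,\,q_m)$. The letter is \emph{accepting} :iff $q_m$ is, and a tape is accepting :iff infinitely many of its letters are. One can compute a set of \emph{initial} letters and a \emph{successor} relation on the finitely many letters, such that the $o$-tapes are exactly the infinite sequences that start with an initial letter and proceed by successors.

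The cell has the \emph{counters} $n$ and $m$. Their \emph{values} are the symbol at position $n$ and the index $i_m$, respectively. A $0$-tape and a $1$-tape \emph{match} :iff, for $j=1,2$, cells with equal $j$-th counters have equal $j$-th values. The instance has a solution iff there are matching accepting tapes.

A pair of letters, one for each tape, is a \emph{$j$-wall} :iff their $j$-th counters differ by 2 modulo~4. It is a \emph{$j$-clash} :iff these counters agree modulo~4 and their values differ. A \emph{route} starts at the first cells of the two tapes and advances one tape by one cell at each step. We claim:
\begin{itemize}
\item[$(\dagger)$] The tapes match iff, for $j=1,2$, every route that ends in a $j$-clash meets a $j$-wall.
\end{itemize}
Indeed, a step changes the difference of the $j$-th counters by at most one. So on a route without $j$-walls the difference stays in $\{-1,0,1\}$, and a $j$-clash has equal counters. Conversely, take two target cells with equal $j$-th counters. Always advance a tape that is not yet at its target and whose counter does not exceed the other's. This reaches the targets without meeting a $j$-wall.

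\paragraph{The formula}
Let $C_0$ and $C_1$ be disjoint views inside the proper view $D$, and let $B'\neq B$, $J$ and $\ominus$ be as in Lemma~\ref{lem:delay}. We write $\ominus^n$ for $n$-fold iteration. The idea is that each input seen by $a_o$ advances a head on tape $o$, until a $B$-event stops the head and reveals its letter. The delays ensure that a claim to have met a wall can be checked at once.

We use $C_o$-local variables $L_{o,\ell}$ and plain variables $N_{o,\ell}$ for the letters $\ell$ of tape $o$, and $D$-local variables $A_1,A_2$. Let $\Gamma$ be the conjunction of the following formulas and of the delay axioms for every $\ominus\alpha$ used in them.
\begin{itemize}
\item[(S1)] $K_o\leftrightarrow\bigvee_\ell L_{o,\ell}$, \ $K_{o+1}\to\bigvee_\ell N_{o,\ell}$, and $\neg(L_{o,\ell}\land L_{o,\ell'})$ for $\ell\neq\ell'$.
\item[(S2)] $((\bigvee_{\ell\in\Lambda}L_{o,\ell})\to J)\to K_o\lor J$, for each of three sets $\Lambda$: the accepting letters, those with even first counter, and those with odd first counter.
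\item[(S3)] $L_{o,\ell}\to\ominus^2\top$, for $\ell$ not initial.
\item[(S4)] $N_{o,\ell}\land L_{o,\ell'}\to\ominus^2K_{o+1}$ for $\ell'\neq\ell$, and\\ $N_{o,\ell}\land L_{o,\ell'}\to\ominus^3K_{o+1}$ for $\ell'$ neither $\ell$ nor a successor of $\ell$.
\item[(S5)] $A_j\land L_{0,\ell}\land L_{1,\ell'}\to\ominus^3A_j\lor\ominus^2K_0\lor\ominus^2K_1$, for $(\ell,\ell')$ not a $j$-wall.
\item[(S6)] $L_{0,\ell}\land L_{1,\ell'}\to A_j$, for $(\ell,\ell')$ a $j$-clash.
\end{itemize}
By Fact~\ref{fact}.5, $\neg\Box_0\Box_1\Gamma$ is not valid iff $\Gamma$ holds at all histories of some model. We show that this is so iff there are matching accepting tapes.

\paragraph{From tapes to a model}
At a history $s$, let the position of \emph{head} $o$ be the number of events of $\pi_os$ before its first $B$-event, or $|\pi_os|$ if there is none. Interpret $\ominus$ as in Lemma~\ref{lem:delay}.2, and the other variables as follows.
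\begin{itemize}
\item $L_{o,\ell}$: $K_o$ holds and head $o$ is on the letter $\ell$.
\item $N_{o,\ell}$: $K_{o+1}$ holds, and head $o$ was on $\ell$ when it first held.
\item $A_j$: at some prefix, the heads were on a $j$-wall.
\end{itemize}
Then (S1) is clear. For (S2), if neither $K_o$ nor $J$ holds, advance head $o$ to a letter in $\Lambda$ and append a $B$-event of $\Sigma_{C_o}$, avoiding $B'$ throughout. For (S3), revealing a non-initial letter takes a move and a $B$-event. For (S4), suppose that head $o$ has moved $n\geq1$ times since $K_{o+1}$ first held. Its first $B$-event came later still, so $\ominus^{n+1}K_{o+1}$ holds. The two premises force $n\geq1$ and $n\geq2$, respectively.

For (S5), let $x$ be the shortest prefix satisfying $A_j$. The heads are no longer on a $j$-wall. So some head $o$ moved after $x$, and its first $B$-event came later. If $x\models K_{o+1}$, then $\ominus^2K_{o+1}$ holds. Otherwise the first $B$-event of the other head also came after $x$, and $\ominus^3A_j$ holds. Finally, the head positions at the prefixes of a history follow a route, so (S6) holds by $(\dagger)$.

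\paragraph{From a model to tapes}
Call a history \emph{clean} :iff it contains neither $B$ nor $B'$. An \emph{$o$-probe} is a $B$-event of $\Sigma_{C_o}$ that does not contain $B'$. Fix an $o$-probe $p_o$ for each $o$. We evaluate $\ominus$ only at histories in $\St_D$ without $B'$, where Lemma~\ref{lem:delay}.1 applies.

Let $u\in\St_{C_o}$ be clean. By (S1), we can choose a letter $\ell_o(u)$ with $up_{o+1}\models N_{o,\ell_o(u)}$. For any $o$-probe $p$, the history $up_{o+1}p$ does not satisfy $\ominus^2K_{o+1}$. So (S1), (S4) and locality give
\begin{equation}\label{eq:probe}
up\models L_{o,\ell_o(u)}\quad\text{for every $o$-probe $p$.}
\end{equation}
Since $p_o\not\models\ominus^2\top$, the letter $\ell_o(\nil)$ is initial, by (S3). For a clean event $e\in\Sigma_{C_o}$, the history $up_{o+1}ep_o$ does not satisfy $\ominus^3K_{o+1}$. So by (S4), $\ell_o(ue)$ is $\ell_o(u)$ or one of its successors.

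By (S2), for each $\Lambda$, some $s\ext u$ satisfies an $L_{o,\ell}$ with $\ell\in\Lambda$ but not $J$. Then $\pi_os$ has a prefix $u'p$, with $u'\ext u$ clean and $p$ an $o$-probe. By \eqref{eq:probe} and (S1), $\ell_o(u')=\ell$. Starting from $\nil$ and cycling through the three sets $\Lambda$, we obtain a clean branch of $\St_{C_o}$. Its letter changes infinitely often and is accepting infinitely often. Deleting consecutive repetitions leaves an accepting $o$-tape.

Suppose that the two tapes do not match. By $(\dagger)$, for some $j$, a route without $j$-walls ends in a $j$-clash. Restoring the repetitions, we obtain clean histories $\nil=x_0,x_1,\dots,x_n$ in $\St_{C_0\cup C_1}$, each extending the previous one by one event. No pair $(\ell_0(\pi_0x_m),\ell_1(\pi_1x_m))$ is a $j$-wall, and the last is a $j$-clash.

We show by induction on $m$ that $x_mp_0p_1\not\models A_j$. By \eqref{eq:probe}, this history satisfies the two $L$-variables of the $m$-th pair. It satisfies neither $\ominus^2K_0$ nor $\ominus^2K_1$, because $x_m$ is clean. Nor does it satisfy $\ominus^3A_j$: this would need $m\geq1$ and $x_{m-1}\models A_j$, contrary to persistence and the induction hypothesis. So (S5) gives the claim. For $m=n$, the claim contradicts (S6). Hence the tapes match.\qed

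\end{document}
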